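# Global Convergence and Sharp Error Rates of Pólya-Gamma EM for the Sparse Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rasch model explains binary responses by the abilities of $n$ users and the difficulties of $m$ items. Agarwal, Shejole & Agarwal (2026) estimate both with a Pólya-Gamma EM algorithm (PGEM) and prove local linear convergence. Their guarantee needs a logarithmic number of responses per parameter, and a penalty so strong that the limit is close to zero. We prove that PGEM converges linearly from every initial point, for every positive penalty. Suppose that the prior has fixed variance and each response is observed with probability $p$. Then the iterates approach the *true* parameters at a dimension-free rate, up to a mean squared error of order $1/(mp)+1/(np)^2$ per user and $1/(np)+1/(mp)^2$ per item. These orders are sharp. They require only that $mp$ and $np$ exceed a constant, so the response graph may be disconnected and arbitrarily unbalanced. We also prove an entrywise expansion with no logarithmic factor, and deduce the exact threshold for asymptotic normality.

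## 1. Introduction

Item response theory infers latent traits of people and of test items from their responses. It is used in education, in recommendation and in the evaluation of language models. In its basic form, the Rasch model, a user of ability $\theta$ solves an item of difficulty $\beta$ with probability

$$\sigma(\theta-\beta),\qquad \sigma(y)=1/(1+e^{-y}).\tag{1}$$

Suppose that each of the $nm$ user-item pairs is observed with probability $p$, and put $d=p\min\{n,m\}$. The best entrywise guarantees we know for joint estimation need $d$ to be at least logarithmic in $n+m$. Peng et al. (2025) assume $d\gtrsim\ln n$ and $n\asymp m$. Han, Luo & Xu (2026) allow unbalanced designs, but need $d\gg\ln^2(n+m)$ and have a remainder of order at least $\ln^2(n+m)/d$. Appendix A reviews this literature.

Agarwal et al. (2026) introduced PGEM for sparse data. They add a ridge penalty of weight $\nu$ to the log-likelihood averaged over the $N$ responses. Let $\phi^\nu$ be the penalized population optimum. Their Theorems 5.1 and 5.3 state that, for $\nu\ge1/2$ and with probability $1-\delta$,

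$$\|\phi^{(t)}-\phi^\nu\|_2\le\rho^t\|\phi^{(0)}-\phi^\nu\|_2+O\!\left(\frac{\max\{n,m\}\ln(\min\{n,m\}/\delta)}{N}\right).\tag{2}$$

The initial point must lie in a ball around $\phi^\nu$, and for a fixed radius the sample must satisfy $N\gtrsim\max\{n,m\}\ln\min\{n,m\}$. Moreover, $\nu\ge1/2$ forces $\|\phi^\nu\|_\infty\le2/\min\{n,m\}$ (Theorem 5.1 below). So (2) does not show that PGEM recovers abilities or difficulties.

In this work we remove these restrictions and determine the error of PGEM up to constant factors. Linear convergence holds globally for every $\nu>0$. For $\nu=\lambda/N$ with $\lambda$ fixed, it suffices that $d$ exceed a constant, and $O(\ln d)$ iterations from a bounded start then reach the statistical error. The estimate is always minimax rate-optimal for the larger of the two groups. For the smaller group it is rate-optimal exactly when $p\max\{n,m\}=O(d^2)$.

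**Organization.** Section 2 sets up the model. Sections 3 and 4 recall the augmentation and the algorithm. Section 5 states the results, and Section 6 concludes. The proofs are in Appendix B.

## 2. Problem Formulation

**Notation.** The users and the items are the two *sides* of a vertex set $V$ of size $k=n+m$. We write $\phi=(\theta,\beta)\in\mathbb R^V$, and $\bar u$ for the mean of the coordinates of $u$. For a user-item pair $e=(l,i)$, let $u_e=a_e^\top u=u_l-u_i$.

The true parameter $\phi^\star=(\theta^\star,\beta^\star)$ satisfies $\|\phi^\star\|_\infty\le B$. We fix the additive constant by $\mathbf 1^\top\phi^\star=0$, because the EM iterates satisfy this constraint automatically.

Each pair is observed independently with probability $p$, with indicator $A_{li}=A_{il}$. The observed pairs form the edge set $\mathcal O$ of a bipartite graph $G$, and sums over $e$ run over $\mathcal O$. Given $G$, the responses $X_e=X_{li}$ are independent and follow (1). We set $X_{il}=1-X_{li}$, which makes the model symmetric in its two sides.

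Let $N=|\mathcal O|$ and $\bar N=nmp$. Let $N_v$ be the degree of $v$, and let $d_v=\mathbb EN_v$, which is $mp$ for a user and $np$ for an item. Put

$$d=p\min\{n,m\},\qquad D=p\max\{n,m\}.$$

Under the prior $\mathcal N(0,\lambda^{-1}I)$, the maximum a posteriori estimate $\hat\phi$ minimizes

$$F(\phi)=\sum_e\big[\ln(1+e^{\phi_e})-X_e\phi_e\big]+\frac\lambda2\|\phi\|_2^2 .$$

This is the objective of Agarwal et al. (2026) with $\lambda=N\nu$.

## 3. Pólya-Gamma Augmentation

The augmentation of Polson, Scott & Windle (2013) attaches a latent variable to each response. Its conditional mean is $\kappa(\phi_e)$, where

$$\kappa(y)=\frac{\tanh(y/2)}{2y}=\frac{\sigma(y)-1/2}{y},\qquad\kappa(0)=\frac14 .$$

Let $H(\phi)=\sum_e\kappa(\phi_e)a_ea_e^\top+\lambda I$. The function $\ln(1+e^y)-y/2$ is concave in $y^2$, with derivative $\kappa(y)/2$ in that variable. This gives the bound of Jaakkola & Jordan (2000):

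$$F(\phi+u)\le F(\phi)+\langle\nabla F(\phi),u\rangle+\tfrac12u^\top H(\phi)u .\tag{3}$$

## 4. EM Algorithm

The E-step forms the right side of (3), and the M-step minimizes it. Thus $\phi^{(t+1)}=M(\phi^{(t)})$, where

$$M(\phi)=\phi-H(\phi)^{-1}\nabla F(\phi)=H(\phi)^{-1}b,\qquad b=\sum_e(X_e-\tfrac12)a_e .$$

As in (2), the M-step is solved exactly. Since $H(\phi)\mathbf 1=\lambda\mathbf 1$ and $b\perp\mathbf 1$, both $M(\phi)$ and $\hat\phi$ are orthogonal to $\mathbf 1$. By (3), for all $u\in\mathbb R^V$ and $s\in\mathbb R$,

$$F(M(\phi))\le F(\phi)-s\langle\nabla F(\phi),u\rangle+\tfrac{s^2}2u^\top H(\phi)u .\tag{4}$$

The *population* operator is the special case in which all pairs are observed, $X_e=\sigma(\phi^\star_e)$ and $\lambda=nm\nu$. Its fixed point is $\phi^\nu$.

## 5. Theoretical Analysis

Property 1 and Theorem 5.1 are deterministic. **In all other statements, $\lambda>0$ is fixed and $d\ge d_0$.** The positive constants $d_0,c,C$ depend only on $B$ and $\lambda$, and $c,C$ may change from line to line.

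Write $q_{vw}=\sigma'(\phi^\star_v-\phi^\star_w)$. The score and the information at $v$ are

$$Z_v=\sum_{w\sim v}\big[X_{vw}-\sigma(\phi^\star_v-\phi^\star_w)\big],\qquad I_v=\sum_{w\sim v}q_{vw}.$$

Set $\xi_v=Z_v/I_v$, with $\xi_v=0$ at isolated vertices. Define a linearized estimate and a remainder by

$$\tilde\phi=\phi^\star+\xi-\bar\xi\mathbf 1,\qquad r=\hat\phi-\phi^\star-\xi .$$

Let $\pi_v=1+N_v$. For $S\subseteq V$, let $\pi(S)=\sum_{v\in S}\pi_v$ and $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and let $\partial S$ be the set of edges leaving $S$. Finally, put $\Lambda=\{v:N_v<d_v/2\}$ and $h(y)=y^2/(1+|y|)$.

The analysis rests on four properties.

**Property 1.** *[Relative curvature] Let $\sigma[y,z]=(\sigma(y)-\sigma(z))/(y-z)$, extended by continuity. For all real $y,z$,*

$$|\sigma[y,z]-\kappa(y)|\le\tanh(|z|/2)\,\kappa(y).$$

**Property 2.** *[Regularized expansion] Let $1\le x\le D$ and $K=129$. The following hold on an event $\mathcal G_x$ that depends only on $G$ and has probability at least $1-Ce^{-cx}$.*

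*(a) $\pi(S)\le K(|\partial S|+|S|)$ whenever $\mathrm{vol}(S)\le\bar N$.*

*(b) $N\le2\bar N$ and $\mathrm{vol}(\Lambda)\le C(k/d+x)$.*

*(c) For $f(y)=y^2$ and for $f=h$, every $u\perp\mathbf 1$ satisfies*

$$\sum_v\pi_vf(u_v)\le C\Big(\sum_ef(u_e)+\|u\|_2^2\Big).$$

**Property 3.** *[Approximate stationarity] Let $g=\nabla F(\tilde\phi)$, $\Gamma=\sum_vg_v^2/\pi_v$ and $\tau=\sum_v1/\pi_v$. For every $x\ge1$, with conditional probability at least $1-6e^{-x}$ given $G$,*

$$\Gamma\le C(\tau+x),\qquad\bar\xi^{\,2}\le C\tau x/k^2 .$$

**Property 4.** *[Average linearization] For $1\le x\le D$, with probability at least $1-Ce^{-cx}$,*

$$\sum_v(\pi_v+d_v)\min\{1,r_v^2\}\le C\bar N\,(1/d+x/D)^2 .$$

The first theorem removes the conditions on the initial point and on the penalty.

**Theorem 5.1.** *Take any $\mathcal O$ (repetitions allowed), any $X_e\in[0,1]$ and any $\lambda>0$. Put*

$$R=\max_e|\hat\phi_e|,\qquad\Delta=\max_{(l,i)\in\mathcal O}(N_l+N_i),\qquad\alpha=\max\Big\{2\sigma(-R),\frac{4\lambda}{4\lambda+\Delta}\Big\}.$$

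*Then, for every $\phi\in\mathbb R^V$,*

$$F(M(\phi))-F(\hat\phi)\le\Big(1-\frac\alpha2\Big)\big(F(\phi)-F(\hat\phi)\big),\qquad\|M(\phi)-\hat\phi\|_2\le\frac{\Delta^2}{8\lambda^2}\|\phi-\hat\phi\|_2 .$$

*For the population operator and every $\nu>0$, the first factor is at most $\sigma(4B)<1$ and the second equals $(1/n+1/m)^2/(8\nu^2)$. Also $\|\phi^\nu\|_\infty\le1/(\nu\min\{n,m\})$.*

For $\nu\ge1/2$ and $n,m\ge3$, the second factor is smaller than the coefficient $2/(5\nu(4\nu-1))$ of Agarwal et al. (2026).

The next theorem is our main result and replaces (2). Let $\Pi$ clip each coordinate to $[-B,B]$. It is applied only to the output.

**Theorem 5.2.** *There is $\rho=\rho(B,\lambda)<1$ with the following property. Let $\phi^{(0)}$ be any initial point, possibly data dependent, with $\|\phi^{(0)}\|_\infty\le L\in[0,\infty]$. Put $L_0=\min\{1+L^2,D\}$. Then, for all $t\ge1$,*

$$\frac1n\mathbb E\|\Pi\theta^{(t)}-\theta^\star\|_2^2\le C\Big(L_0\rho^t+\frac1{mp}+\frac1{(np)^2}\Big),$$

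$$\frac1m\mathbb E\|\Pi\beta^{(t)}-\beta^\star\|_2^2\le C\Big(L_0\rho^t+\frac1{np}+\frac1{(mp)^2}\Big).$$

The limit of the iterates can be described one coordinate at a time, without clipping.

**Theorem 5.3.** *(a) For every $v\in V$ and $1\le x\le cd_v$, with probability at least $1-e^{-x}$,*

$$\Big|\hat\phi_v-\phi^\star_v-\xi_v\Big|\le C\Big(\frac1d+\frac x{d_v}\Big).$$

*Moreover $(\mathbb E|r_v|^j)^{1/j}\le C_j/d$ for every $j\ge1$.*

*(b) Let $\delta\in(0,1)$ and $\ell=\ln(k/\delta)$. With probability at least $1-\delta$, for all initial points and all $t\ge1$,*

$$\|\phi^{(t)}-\hat\phi\|_2\le Ck^{3/2}(1-c/\ell)^t .$$

*If $d\ge C\ell$, the factor $1-c/\ell$ may be replaced by $1-c$.*

*Proof (Sketch).* For (a), delete $v$ and refit. Property 4 shows that most coordinates of the refit are accurate, and pruning the others leaves a subgraph that still expands. The neighbors of $v$ are independent of this subgraph, so few of them are pruned. Restoring $v$ then has a small total effect on them, which reduces the problem to a scalar equation. Part (b) combines (a) with Theorem 5.1. The full proof is in Appendix B. $\square$

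None of the statistical terms in Theorem 5.2 can be improved.

**Theorem 5.4.** *(a) Every estimator has worst-case mean squared error at least $c/(mp)$ per user and at least $c/(np)$ per item.*

*(b) Let $n\ge m$, $\gamma=B/2$, $\theta^\star=0$ and $\beta^\star_i=\gamma\chi_i$. Here the signs $\chi_i=\pm1$ occur equally often, and one $\chi_i$ is $0$ if $m$ is odd. Then*

$$\frac1m\sum_i\chi_i\,\mathbb E[\hat\beta_i-\beta^\star_i]=\frac{\sinh\gamma}{mp}+O\Big(\frac1{(mp)^{3/2}}+\frac1{np}\Big),\tag{5}$$

$$\frac1m\mathbb E\|\hat\beta-\beta^\star\|_2^2\ge c\Big(\frac1{np}+\frac1{(mp)^2}\Big).$$

*The last bound also holds for $\Pi\hat\beta$. The symmetric statement holds for users when $m\ge n$.*

**Corollary 5.5.** *(a) If $np\ge C\ln(m/\delta)$, then with probability at least $1-\delta$,*

$$\|\hat\beta-\beta^\star\|_\infty\le C\Big(\sqrt{\frac{\ln(m/\delta)}{np}}+\frac1{mp}\Big),$$

*and symmetrically for $\hat\theta$.*

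*(b) Let $d\to\infty$, however slowly. If $d_v=o(d^2)$, then $\sqrt{I_v}(\hat\phi_v-\phi^\star_v)\Rightarrow\mathcal N(0,1)$. If $D/d^2\not\to0$, this limit fails for some sequence of parameters and coordinates.*

The variance $1/I_v$ is the Cramér–Rao bound when all other parameters are known. For the larger group $d_v=d$, so efficiency needs nothing beyond $d\to\infty$.

## 6. Conclusion

With a prior of fixed variance, PGEM converges globally and needs only a constant expected number of responses per user and per item. Its mean squared error is the minimax rate plus a squared bias of order $1/d^2$.

We have not optimized the dependence on $B$ and $\lambda$. Like (2), our results concern the exact M-step. They do not cover the single centered Gauss–Seidel sweep used in the experiments of Agarwal et al. (2026). That variant and non-uniform sampling are left for future work.

## A. Related Work

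Haberman (1977) proved consistency of joint maximum likelihood with complete data as both dimensions grow. With missing data and $n\ge m$, Chen et al. (2023) obtain optimal rates and normality when $p\gtrsim\sqrt{\ln n/m}$ and $d^2\gg D\ln^2n$. Peng et al. (2025) reach $d\gtrsim\ln k$ for $n\asymp m$, and they leave the unbalanced case open.

Two recent papers treat arbitrary comparison graphs through the algebraic connectivity $\lambda_2$, which is $O(d)$ here. Yang & Ma (2026) prove an entrywise error of order $\ln^{3/2}k/\sqrt{\lambda_2}$ when $\lambda_2\gtrsim\ln k$. Han, Luo & Xu (2026) is the work closest to Theorem 5.3(a). They linearize the estimator with a remainder of order $\ln^2k/\lambda_2$ when $\lambda_2\gg\ln^2k$. Huang & Gu (2026) analyze warm-started gradient descent for latent factor models with polylogarithmic degrees. These three papers cover more general designs or models than ours, and none of them reaches bounded degrees. He & Robin (2026) study the linear two-way model with a ridge penalty that grows logarithmically.

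The bias of joint estimation is the classical incidental parameter problem (Ghosh, 1995; Fernández-Val & Weidner, 2016). What is new in Theorems 5.2 and 5.4 is a two-sided bound on the error that is uniform in $n$, $m$ and $p$. Methods that estimate only the items avoid this bias (Nguyen & Zhang, 2023; Yang & Ma, 2024), and they remain preferable for items when $np$ is much larger than $(mp)^2$. Theorem 5.4(a) is standard, and its item version appears in Nguyen & Zhang (2023).

Scott & Sun (2013) and Durante & Rigon (2019) study Pólya-Gamma EM for logistic regression. Vojnovic et al. (2019) prove linear rates for a different MM algorithm for Bradley–Terry models. Linear convergence up to a statistical tolerance is the viewpoint of Agarwal, Negahban & Wainwright (2012) and of Balakrishnan et al. (2017).

Our proofs borrow several ideas. Leave-one-out analysis and the leading term $Z_v/I_v$ come from Chen et al. (2019) and Gao et al. (2023). Han, Luo & Xu (2026) also expand around a one-step estimate and use truncation. Lemma 1 is a form of Cheeger's inequality, and Lemma 2 is Stampacchia's truncation device. The pruning step is a version of expander pruning (Saranurak & Wang, 2019). Le et al. (2017) showed, in a spectral form, that regularization repairs sparse random graphs.

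## B. Convergence Analysis of the PGEM Algorithm

We use the relations $dD\le\bar N\le kd\le2\bar N$ and $D\le\min\{k,\bar N\}$, and the formula

$$\partial_vF(\phi)=\sum_{w\sim v}\big[\sigma(\phi_v-\phi_w)-X_{vw}\big]+\lambda\phi_v .\tag{6}$$

In particular, $|\hat\phi_v|\le N_v/\lambda$.

Since $c\le q_{vw}\le1/4$, we have $|\xi_v|\le C$ and $\|\tilde\phi\|_\infty\le C$. Given $G$, the variables $\zeta_v=\sqrt{\pi_v}\,\xi_v$ are centered and independent within each side. By Hoeffding's lemma they are sub-Gaussian with variance proxy $C$. We also use

$$\mathbb P(v\in\Lambda)\le e^{-d_v/8},\qquad\mathbb E\frac1{1+\mathrm{Bin}(j,p)}\le\frac1{(j+1)p}.$$

These give $\mathbb E\tau\le k/d$ and $\|\xi_v\|_{L^j}\le C_j/\sqrt{d_v}$.

We need two concentration inequalities.

- *Bernstein.* If the $Y_j$ are independent and $|Y_j|\le C$, then $|\sum_j(Y_j-\mathbb EY_j)|\le C'(\sum_j\mathbb EY_j^2+x)$ with probability at least $1-2e^{-x}$. For nonnegative $Y_j$ this gives $\sum_jY_j\le C''(\sum_j\mathbb EY_j+x)$.
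- *Hsu, Kakade & Zhang (2012).* If $\mathbb Ee^{y^\top\zeta}\le e^{s^2\|y\|_2^2/2}$ for all $y$, then for any matrix $P$ we have $\|P\zeta\|_2^2\le s^2(2\|P\|_F^2+3x\|P\|^2)$ with probability at least $1-e^{-x}$.

In what follows, $f$ is either $y^2$ or $h$. Both are even and convex, and they satisfy $f(y)\le y^2$ and $f(sy)\le s^2f(y)$ for $s\ge1$. Hence $f(y+z)\le4f(y)+4f(z)$.

**Lemma 1.** *Consider a graph with degrees at most $\pi_v$, and a vector $y\ge0$. Suppose that $\pi(S)\le K_0(|\partial S|+|S|)$ for all $S\subseteq\operatorname{supp}y$, where $K_0\ge1$. Then*

$$\sum_v\pi_vf(y_v)\le32K_0^3\sum_ef(y_e)+2K_0\sum_vf(y_v).$$

*Proof.* Integrating the hypothesis over the level sets of $f(y_v)$ gives

$$\sum_v\pi_vf(y_v)\le K_0\sum_{\{v,w\}\text{ edge}}|f(y_v)-f(y_w)|+K_0\sum_vf(y_v).$$

Let $\eta=1/(4K_0)$ and $y_v\ge y_w$. If $y_v-y_w\le\eta y_v$, then $f(y_w)\ge(1-\eta)^2f(y_v)$. Otherwise $f(y_v)\le\eta^{-2}f(y_v-y_w)$. In both cases,

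$$f(y_v)-f(y_w)\le2\eta f(y_v)+\eta^{-2}f(y_v-y_w).$$

After summation and multiplication by $K_0$, the terms $2\eta f(y_v)$ contribute at most $\frac12\sum_v\pi_vf(y_v)$. Move this to the left side. $\square$

**Lemma 2.** *Let $\psi$ be obtained from $u$ by applying one nondecreasing 1-Lipschitz map $\mathbb R\to[-1,1]$ to every coordinate. Then, for all $\phi$ and $R\ge0$,*

$$\langle\nabla F(\phi+u)-\nabla F(\phi),\psi\rangle\ge\sigma'(R+2)\sum_{e:|\phi_e|\le R}\psi_e^2+\lambda\langle u,\psi\rangle .$$

*Proof.* The number $\psi_e$ lies between $0$ and $u_e$, and $|\psi_e|\le2$. Therefore

$$(\sigma(\phi_e+u_e)-\sigma(\phi_e))\psi_e\ge(\sigma(\phi_e+\psi_e)-\sigma(\phi_e))\psi_e\ge\sigma'(|\phi_e|+2)\psi_e^2 .$$

Sum over $e$. $\square$

### B.1. Proofs of the properties

**Proof of Property 1.** The function $1/\kappa(y)=2y\coth(y/2)$ is even. Its derivative at $y=2s>0$ is $2(\sinh s\cosh s-s)/\sinh^2s$. This lies in $[0,2]$, because $\sinh s\cosh s-\sinh^2s=(1-e^{-2s})/2\le s$. So $1/\kappa$ is 2-Lipschitz, and in particular

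$$\kappa(y)\ge1/(4+2|y|).\tag{7}$$

From $\sigma(y)-1/2=y\kappa(y)$ we get

$$(y-z)\big(\kappa(y)-\sigma[y,z]\big)=z\kappa(z)\,\kappa(y)\Big(\frac1{\kappa(y)}-\frac1{\kappa(z)}\Big).$$

It remains to note that $2|z|\kappa(z)=\tanh(|z|/2)$. $\square$

**Proof of Property 2.** (a) Let $S$ contain $yn$ users and $zm$ items, so that $\mathrm{vol}(S)=\bar N(y+z)$ and $y+z\le1$. Let $e(S)$ count the edges inside $S$. Since $\pi(S)=|S|+2e(S)+|\partial S|$, it suffices to show that $e(S)\le64(|\partial S|+|S|)$. We may assume $\eta=\min\{y,z\}>0$, and then $\mathrm{vol}(S)\ge D$.

The counts $e(S)$ and $|\partial S|$ are independent binomials. Their means are $\mu_1=\bar Nyz$ and $\mu_2=\bar N(y+z-2yz)\ge\mathrm{vol}(S)/2$. Define $s$ by $e^s=1+1/(8\eta)\ge5/4$. Then

$$\mu_1(e^s-1)\le\tfrac18\mathrm{vol}(S),\qquad\mu_2(1-e^{-64s})\ge\tfrac38\mathrm{vol}(S),\qquad e^{64s}\ge8/\eta .$$

The exponential Markov inequality gives

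$$\mathbb P\big(e(S)>64(|\partial S|+|S|)\big)\le e^{\mu_1(e^s-1)-\mu_2(1-e^{-64s})-64s|S|}\le e^{-D/4}(\eta/8)^{|S|}.$$

At most $(e/\eta)^{|S|}$ sets have the given $y$ and $z$. So (a) fails with probability at most $e^{-D/4}\sum_{j,j'\ge1}(e/8)^{j+j'}\le e^{-D/4}$.

(b) We have $\mathbb P(N>2\bar N)\le e^{-\bar N/3}$. The degrees on one side $U$ are independent, so

$$\mathbb Ee^{\mathrm{vol}(\Lambda\cap U)/16}\le(1+e^{-d/16})^k\le e^{16k/d}.$$

Markov's inequality gives (b). Since $x\le k$, part (b) implies

$$|\Lambda|\le Ck/d\le k/2,\qquad\tau\le Ck/d,\qquad\pi(V)\le5kd .\tag{8}$$

(c) Since $\mathrm{vol}(V)=2\bar N$, there is $\mu$ such that both $\{u>\mu\}$ and $\{u<\mu\}$ have volume at most $\bar N$. Put $J=\sum_v\pi_vf(u_v-\mu)$. Lemma 1, applied to the positive and negative parts of $u-\mu\mathbf 1$, gives

$$J\le C\Big(\sum_ef(u_e)+\|u\|_2^2+kf(\mu)\Big).$$

As $u\perp\mathbf 1$, we have

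$$(k-|\Lambda|)\mu=-\sum_{v\notin\Lambda}(u_v-\mu)-\sum_{v\in\Lambda}u_v .$$

Apply Jensen's inequality to the first sum, where $\pi_v\ge d/2$, and Cauchy–Schwarz to the second. With (8), this yields $f(\mu)\le C(J+\|u\|_2^2)/(kd)$. For large $d_0$, the resulting term $CJ/d$ is absorbed, so $J\le C(\sum_ef(u_e)+\|u\|_2^2)$. Finally,

$$\sum_v\pi_vf(u_v)\le4J+4\pi(V)f(\mu)\le C(J+\|u\|_2^2).\qquad\square$$

**Proof of Property 3.** Expand (6) around $\phi^\star$. The terms $-Z_v$ and $I_v\xi_v$ cancel, which leaves

$$g_v=-\sum_{w\sim v}q_{vw}\xi_w+O\Big(1+\sum_{w\sim v}(\xi_v^2+\xi_w^2)\Big).\tag{9}$$

By Cauchy–Schwarz,

$$\Gamma\le C\sum_v\frac1{\pi_v}\Big(\sum_{w\sim v}q_{vw}\xi_w\Big)^2+C\sum_v\pi_v\xi_v^4+C\tau .$$

Condition on $G$, and restrict each of the two sums to $v$ on one side.

The first sum is $\|P\zeta\|_2^2$, where $P_{vw}=A_{vw}q_{vw}/\sqrt{\pi_v\pi_w}$ and $w$ ranges over the other side. Cauchy–Schwarz over the edges gives $\|P\|\le1$. Also

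$$\|P\|_F^2\le\sum_{(l,i)\in\mathcal O}(\pi_l^{-2}+\pi_i^{-2})\le\tau .$$

So the first sum is at most $C(\tau+x)$ with probability at least $1-e^{-x}$.

For the second sum, put $Y_v=\pi_v\xi_v^4=\zeta_v^4/\pi_v$. Since $\xi_v$ is bounded, $Y_v\le C\zeta_v^2$. For small $c$, therefore,

$$\mathbb Ee^{cY_v}\le1+\frac c{\pi_v}\mathbb E\big[\zeta_v^4e^{cC\zeta_v^2}\big]\le1+\frac C{\pi_v}.$$

By independence and Markov's inequality, this sum is also at most $C(\tau+x)$ with probability at least $1-e^{-x}$.

Finally, $k\bar\xi=\sum_{e=(l,i)}(X_e-\sigma(\phi^\star_e))(1/I_l-1/I_i)$. The squared coefficients sum to at most $C\tau$, so Hoeffding's inequality gives the bound on $\bar\xi$. $\square$

**Proof of Property 4.** Let $\varepsilon=1/d+x/D$, and note that $k/d+x\le C\bar N\varepsilon^2$. Work on $\mathcal G_x$ and on the event of Property 3. By (8),

$$\Gamma\le C\bar N\varepsilon^2,\qquad\Gamma/k\le C\varepsilon,\qquad|\bar\xi|\le C\sqrt{x/(dD)}\le C\varepsilon .$$

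Let $u=\hat\phi-\tilde\phi$, which is orthogonal to $\mathbf 1$. Let $\psi$ be $u$ clipped to $[-1,1]$, and put $\psi^0=\psi-\bar\psi\mathbf 1$ and $J=\sum_v\pi_v(\psi^0_v)^2$. We have

$$\langle u,\psi\rangle=\frac1{2k}\sum_{v,w}(u_v-u_w)(\psi_v-\psi_w)\ge\|\psi^0\|_2^2 .$$

Also $g\perp\mathbf 1$, because $\tilde\phi\perp\mathbf 1$. Property 2(c) and Lemma 2 now give

$$cJ\le c'\sum_e\psi_e^2+\lambda\langle u,\psi\rangle\le-\langle g,\psi^0\rangle\le\sqrt{\Gamma J}.$$

Hence $J\le C\Gamma$ and $\langle u,\psi\rangle\le C\Gamma$.

Since $|u_v-\psi_v|\le u_v\psi_v$ and $\bar u=0$, we get $|\bar\psi|\le C\Gamma/k\le C\varepsilon$. Thus $\sum_v\pi_v\min\{1,u_v^2\}\le C\bar N\varepsilon^2$. The same bound holds for $r=u-\bar\xi\mathbf 1$. To pass to the weights $d_v$, use $d_v\le2\pi_v$ outside $\Lambda$, together with Property 2(b). $\square$

### B.2. Proof of Theorem 5.1

Let $u=\phi-\hat\phi$, $H=H(\phi)$ and $\Sigma=\sum_e\sigma[\phi_e,\hat\phi_e]a_ea_e^\top+\lambda I$. Then $\nabla F(\phi)=\Sigma u$.

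The Gram matrix of the vectors $a_e$ is nonnegative, with row sums $N_l+N_i$. So $\|\sum_ea_ea_e^\top\|\le\Delta$ and $H\preceq(\lambda+\Delta/4)I$, while $\Sigma\succeq\lambda I$. Property 1 gives $\Sigma\succeq2\sigma(-R)H$, since $1-\tanh(R/2)=2\sigma(-R)$. Together these show $\Sigma\succeq\alpha H$.

By (4) with $s=\alpha$, and then by convexity,

$$F(\phi)-F(M(\phi))\ge\tfrac\alpha2\langle\nabla F(\phi),u\rangle\ge\tfrac\alpha2\big(F(\phi)-F(\hat\phi)\big).$$

Next, $M(\phi)-\hat\phi=H^{-1}(H-\Sigma)u$ and $\|H^{-1}\|\le1/\lambda$. Property 1 gives $\|H-\Sigma\|\le R\Delta/8$, and (6) gives $R\le\Delta/\lambda$. This proves the second inequality.

For the population operator, $\Delta=n+m$ and $|\phi^\nu_v|\le N_v/\lambda\le1/(\nu\min\{n,m\})$. Let $v$ maximize $\phi^\nu_v-\phi^\star_v$. Every summand in (6) at $\phi^\nu$ is then nonnegative, so $\phi^\nu_v\le0$ and the maximum is at most $B$. Likewise the minimum is at least $-B$. Hence $R\le4B$. $\square$

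*Remark.* The error term of (2) can also be reduced in its own setting, where the $N$ triples $(l,i,X)$ are drawn independently and $\lambda=N\nu$. There $\nabla F(\phi^\nu)/N$ is a centered average of independent vectors of norm at most $\sqrt2$. Strong convexity and the bounded differences inequality give, with probability $1-\delta$,

$$\|\hat\phi-\phi^\nu\|_2\le\frac{\sqrt2+2\sqrt{\ln(1/\delta)}}{\nu\sqrt N}.$$

For $N\le nm$ we have $1/\sqrt N\le\max\{n,m\}/N$.

### B.3. Proof of Theorem 5.2

In Steps 1 to 3 we work on $\mathcal G_D$. For $u\perp\mathbf 1$, write $\phi=\tilde\phi+u$ and

$$\mathcal E(u)=\sum_v\pi_vh(u_v)+\|u\|_2^2,\qquad J(u)=\langle\nabla F(\phi)-g,u\rangle .$$

*Step 1: curvature.* Since $\tilde\phi$ is bounded, Property 1 gives a constant $\alpha_0\in(0,1]$ such that

$$J(u)\ge\alpha_0\,u^\top H(\phi)u\ge c\Big(\sum_eh(u_e)+\|u\|_2^2\Big)\ge c_1\mathcal E(u).\tag{10}$$

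The last two inequalities use (7) and Property 2(c). Because $\mathcal E(su)\ge s^2\mathcal E(u)$ for $s\in[0,1]$,

$$F(\phi)-F(\tilde\phi)=\langle g,u\rangle+\int_0^1\frac{J(su)}s\,ds\ge\langle g,u\rangle+\frac{c_1}2\mathcal E(u).\tag{11}$$

*Step 2: noise.* Let $\eta=c_1/4$. For each $v$, one of three cases applies.

- If $|g_v|>\eta\pi_v/2$, then $|g_vu_v|\le\eta u_v^2+g_v^2/\eta$.
- If $|g_v|\le\eta\pi_v/2$ and $|u_v|\ge1$, then $|g_vu_v|\le\eta\pi_vh(u_v)$.
- If $|u_v|<1$, then $|g_vu_v|\le\eta\pi_vh(u_v)+g_v^2/(\eta\pi_v)$.

Hence

$$|\langle g,u\rangle|\le\frac{c_1}4\mathcal E(u)+\Gamma_1,\qquad\Gamma_1=\frac1\eta\Big(\Gamma+\sum_vg_v^2\,\mathbb 1\{|g_v|>\eta\pi_v/2\}\Big).\tag{12}$$

*Step 3: contraction.* Put $Y=\langle\nabla F(\phi),u\rangle$. By (10) and (12), $Y\ge J(u)/2-\Gamma_1$, so $u^\top H(\phi)u\le2(Y+\Gamma_1)/\alpha_0$. Taking $s=\alpha_0/2$ in (4) gives

$$F(M(\phi))\le F(\phi)-\tfrac{\alpha_0}4(Y-\Gamma_1).$$

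By convexity, $Y\ge F(\phi)-F(\tilde\phi)$. With $\rho=1-\alpha_0/4$, we conclude that

$$F(M(\phi))-F(\tilde\phi)-\Gamma_1\le\rho\,\big(F(\phi)-F(\tilde\phi)-\Gamma_1\big).$$

All iterates with $t\ge1$ are orthogonal to $\mathbf 1$, and $F\ge0$. Iterating, and then using (11) and (12), we obtain

$$\mathcal E(\phi^{(t)}-\tilde\phi)\le C\big(\Gamma_1+\rho^tF(\phi^{(1)})\big).\tag{13}$$

*Step 4: expectations.* Property 3 gives $\mathbb E\Gamma\le Ck/d$ and $\mathbb E\bar\xi^{\,2}\le C/d^2$. By (9),

$$|g_v|\le C\Big(1+\zeta_v^2+\sum_wA_{vw}|\xi_w|\Big).$$

The summands $A_{vw}|\xi_w|$ depend on disjoint parts of the data, so they are independent. They are bounded and have means at most $Cp/\sqrt d$. Hence, for $x\ge1$, we have $|g_v|\le C(d_v/\sqrt d+x)$ with probability at least $1-Ce^{-x}$.

Take $x$ to be a small multiple of $d_v$, and take $d_0$ large. This gives $\mathbb P(|g_v|>\eta\pi_v/2)\le Ce^{-cd_v}$. Since $|g_v|\le C\pi_v$ always, Cauchy–Schwarz yields

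$$\mathbb E\Gamma_1\le Ck/d+C\sum_vd_v^2e^{-cd_v}\le C\bar N/d^2 .$$

We bound $F(\phi^{(1)})$ in two ways, using $F(\phi)\le N\ln2+\sum_vN_v|\phi_v|+\frac\lambda2\|\phi\|_2^2$. First, $F(\phi^{(1)})\le F(\phi^{(0)})\le C(N+k)(1+L^2)$. Second, $\|\phi^{(1)}\|_2\le\|b\|_2/\lambda$ and $|b_v|\le N_v/2$, so

$$F(\phi^{(1)})\le C\sum_vN_v^2\quad\text{for every }\phi^{(0)}.\tag{14}$$

As $\mathbb E\sum_vN_v^2\le4D\bar N$, we get $\mathbb EF(\phi^{(1)})\le CL_0\bar N$.

*Step 5: the error.* Let $u=\phi^{(t)}-\tilde\phi$. The squared error of $\Pi\phi^{(t)}$ at $v$ is at most $4B^2$. It is also at most $C(h(u_v)+\xi_v^2+\bar\xi^{\,2})$. Use the first bound when $v\in\Lambda$ or $\mathcal G_D$ fails, which has probability at most $Ce^{-cd}$. Otherwise use the second, with $h(u_v)\le2\pi_vh(u_v)/d_v$.

On a side $U$ we have $|U|d_v=\bar N$. By (13), the mean squared error on $U$ is therefore at most $C(L_0\rho^t+1/d_v+1/d^2)$. This gives both stated bounds. $\square$

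### B.4. Proof of Theorem 5.3

**(a)** Fix $v$. Let $U$ be the opposite side and $T\subseteq U$ the set of neighbors of $v$. Put $\varepsilon=1/d+x/d_v$, so that $d_v\varepsilon\ge x\ge1$. By the choice of $d_0$ and of the range of $x$, we may assume that $\varepsilon$ is below any given constant.

We intersect a bounded number of events, each of probability at least $1-Ce^{-cx}$. Multiplying $x$ by a constant at the end gives the stated probability. One of these events is $d_v/2\le|T|\le2d_v$.

Primes refer to the model on $V'=V\setminus\{v\}$. Its estimate is $\phi'$, and we put $r'=\phi'-\phi^\star-\xi'$. All primed objects are independent of $T$, and the expected degrees change by at most a factor of two.

The restriction of $\phi^\star$ to $V'$ is centered by a shift of size $O(1/k)=O(\varepsilon)$, and it is then bounded by $2B$. So Properties 2 and 4 apply to both models, and we assume their conclusions. In particular,

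$$\sum_{w\in V'}(\pi'_w+d_w)\big(\min\{1,r_w^2\}+\min\{1,r_w'^2\}\big)\le C\bar N\varepsilon^2 .\tag{15}$$

*Step 1: pruning.* Call an edge of $G'$ *good* if $|r'_w|\le1$ at both endpoints. On good edges, $|\phi'_e|\le C$. The number $j_0$ of other edges is at most $C\bar N\varepsilon^2$, by Property 4 for the primed model.

Let $\Phi(S)$ be $|S|$ plus the number of good edges leaving $S$. Let $W$ maximize $\pi'(S)-2K\Phi(S)$ subject to $\mathrm{vol}'(S)\le\bar N'$, with a fixed rule for ties. Comparison with the empty set and Property 2(a) give

$$2K\Phi(W)\le\pi'(W)\le K(\Phi(W)+j_0).$$

Hence $\pi'(W)\le2Kj_0$. The set $W^+=W\cup\Lambda'$ therefore satisfies

$$\mathrm{vol}'(W^+)\le2\pi'(W)+\mathrm{vol}'(\Lambda')\le C\bar N\varepsilon^2\le\bar N'/2 .$$

Let $G_0$ be the graph of good edges on $V'\setminus W$, and let $\partial_0$ denote its edge boundary. Take $S\subseteq V'\setminus W$ with $\mathrm{vol}'(S)\le\bar N'/2$. Then $S\cup W$ is admissible in the maximization, so

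$$\pi'(S)\le2K\big(\Phi(S\cup W)-\Phi(W)\big)\le2K(|\partial_0S|+|S|).\tag{16}$$

The events for the primed model alone give $|W^+\cap U|\le C|U|\varepsilon^2$ and $\sum_{w\in U}\min\{1,|r'_w|\}\le C|U|\varepsilon$. Apply Bernstein's inequality conditionally on the primed data. Since $p|U|=d_v$, it gives

$$|T\cap W^+|+\sum_{w\in T}\min\{1,|r'_w|\}\le Cd_v\varepsilon .\tag{17}$$

*Step 2: restoring $v$.* For $w\in V'$, put

$$u_w=\hat\phi_w-\phi'_w=r_w-r'_w+\xi_w-\xi'_w .$$

Adding one edge changes $Z_w$ and $I_w$ by at most $1$, and $\xi'_w$ is bounded. So $|\xi_w-\xi'_w|\le C/\pi_w$, which is $O(1/d)$ outside $\Lambda$. By (15) and Property 2(b), $\sum_wd_w\min\{1,u_w^2\}\le C\bar N\varepsilon^2$. For a large constant $C_1$, the vector

$$\psi_w=\operatorname{sign}(u_w)\min\{1,(|u_w|-C_1\varepsilon)_+\}$$

therefore satisfies $\mathrm{vol}'(\operatorname{supp}\psi)\le\bar N'/2$.

By (6), $|\partial_wF'(\phi'+u)|\le\mathbb 1\{w\in T\}$, while $\nabla F'(\phi')=0$. Lemma 2 and the inequality $u_w\psi_w\ge\psi_w^2$ give

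$$c\sum_{e\text{ good}}\psi_e^2+\lambda\|\psi\|_2^2\le\sum_{w\in T}|\psi_w|=:Y .$$

By (16), Lemma 1 applies to $|\psi|$ on $G_0$. It gives $\sum_{w\notin W}\pi'_w\psi_w^2\le CY$. Outside $W^+$ we have $\pi'_w\ge d/4$, so

$$Y\le|T\cap W^+|+C\sqrt{|T|\,Y/d}.$$

With (17), this yields $Y\le Cd_v\varepsilon$. Since $\min\{1,|u_w|\}\le C_1\varepsilon+|\psi_w|$, a second use of (17) gives

$$\sum_{w\in T}\min\{1,|\hat\phi_w-\phi^\star_w-\xi'_w|\}\le Cd_v\varepsilon .\tag{18}$$

*Step 3: the scalar equation.* By (6), $\hat\phi_v-\phi^\star_v$ is the root of the strictly increasing function

$$\Psi(z)=\sum_{w\in T}\big[\sigma(\phi^\star_v+z-\hat\phi_w)-X_{vw}\big]+\lambda(\phi^\star_v+z).$$

By (18) and Taylor's theorem, uniformly for $|z|\le1$,

$$\Psi(z)=I_vz-Z_v-\sum_{w\in T}q_{vw}\xi'_w+O\Big(d_vz^2+\sum_{w\in T}\xi_w'^2+d_v\varepsilon\Big).$$

Unconditionally, the variables $A_{vw}\xi'_w$ for $w\in U$ are independent, centered and bounded. Their second moments are at most $Cp/d$. Bernstein's inequality bounds both sums over $T$ by $C(d_v/d+x)=Cd_v\varepsilon$ in absolute value. Therefore

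$$|\Psi(z)-I_v(z-\xi_v)|\le Cd_v(z^2+\varepsilon)\qquad(|z|\le1).$$

We have $I_v\ge cd_v$, and Hoeffding's inequality gives $\xi_v^2\le Cx/d_v\le C\varepsilon$. Take $z_\pm=\xi_v\pm C_2\varepsilon$. If $C_2^2\varepsilon\le1$, then $z_\pm^2\le C\varepsilon$, with a constant that does not depend on $C_2$. Choose $C_2$ large and then $\varepsilon$ small. We obtain $\Psi(z_-)<0<\Psi(z_+)$, so $|r_v|\le C_2\varepsilon$.

For the moments, integrate the tail bound up to $x=cd_v$. The remaining event has probability at most $e^{-cd_v}$. On it, use $|r_v|\le C\pi_v$ and Cauchy–Schwarz.

**(b)** Call $v$ *heavy* if $d_v\ge C_3\ell$, and *light* otherwise. For large $C_3$, part (a), Bernstein's inequality and a union bound give an event of probability at least $1-\delta$ on which $|\hat\phi_v|\le C$ at all heavy vertices and $N_v\le C\ell$ at all light ones. We bound $\alpha$ from Theorem 5.1 in three cases.

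- If both sides are heavy, then $R\le C$ and $\alpha\ge c$.
- If both sides are light, then $\Delta\le C\ell$ and $\alpha\ge c/\ell$.
- Otherwise, all neighbors of a light vertex $v$ are heavy. If $|\hat\phi_v|\ge1$, then (6) gives $\lambda\le\lambda|\hat\phi_v|\le N_ve^{C-|\hat\phi_v|}$. Hence $e^R\le C\ell$ and $\alpha\ge c/\ell$.

Strong convexity, Theorem 5.1 and (14) now give

$$\tfrac\lambda2\|\phi^{(t)}-\hat\phi\|_2^2\le Ck^3(1-\alpha/2)^{t-1}.\qquad\square$$

### B.5. Proofs of Theorem 5.4 and Corollary 5.5

**Proof of Theorem 5.4.** (a) Pair up the vertices of one side. Give each pair the values $\pm(z,-z)$ with $z=c/\sqrt{d_v}$, and set all other coordinates to zero. The laws of the data before and after one sign flip have Kullback–Leibler divergence at most $d_vz^2=c^2$. Assouad's lemma gives a worst-case mean squared error of at least a constant times $z^2$.

(b) Here $d=mp$ and $D=np$. Write

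$$u=\hat\phi-\phi^\star=\xi+r,\qquad q=\sigma'(\gamma),\qquad\mathcal R=\bar N(d^{-3/2}+D^{-1}).$$

Theorem 5.3(a) gives $\|r_v\|_{L^j}\le C_j/d$ and $\|u_v\|_{L^j}\le C_j/\sqrt d$.

Expand the equation $\partial_iF(\hat\phi)=0$ to second order, multiply by $\chi_i$, sum over items and take expectations. The scores have mean zero, and $\chi_i\sigma''(\gamma\chi_i)=-\chi_i^2q\tanh(\gamma/2)$. The cubic remainder is $O(\sum_v\mathbb E[N_v|u_v|^3])=O(\mathcal R)$. The penalty contributes $O(m)=O(\mathcal R)$. Dividing by $q$, we obtain

$$\mathbb E\sum_{(l,i)\in\mathcal O}\chi_i(u_i-u_l)=\frac{\tanh(\gamma/2)}2\,\mathbb E\sum_{e=(l,i)}\chi_i^2u_e^2+O(\mathcal R).\tag{19}$$

Since $\mathbb E[\xi\mid G]=0$, the left side of (19) equals

$$D\sum_i\chi_i\mathbb Eu_i+\sum_i\chi_i\mathbb E[(N_i-D)r_i]-\sum_l\mathbb E\Big[r_l\sum_{i\sim l}\chi_i\Big].$$

The variables $N_i-D$ and $\sum_{i\sim l}\chi_i$ are centered, with variances at most $D$ and $d$. So the last two terms are $O(m\sqrt D/d+n/\sqrt d)=O(\mathcal R)$.

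On the right side, $\mathbb E\sum_er_e^2\le C\bar N/d^2$ and $\mathbb E\sum_e\xi_e^2\le C\bar N/d$. By Cauchy–Schwarz, replacing $u_e$ by $\xi_e$ costs $O(\mathcal R)$. For an edge $e=(l,i)$,

$$\mathbb E[\xi_e^2\mid G]=\frac1{I_l}+\frac1{I_i}+\frac{2q_{li}}{I_lI_i}=\frac1{I_l}+O\Big(\frac1{I_i}\Big).$$

Moreover, $\sum_e1/I_i\le Cm$, and $\sum_{i\sim l}\chi_i^2/I_l=1/q+O(1/\pi_l)$ for every user $l$. So the expectation on the right of (19) is $n/q+O(\mathcal R)$. Divide (19) by $\bar N=mD=nd$ and use $\tanh(\gamma/2)/(2q)=\sinh\gamma$. This proves (5).

For the mean squared error, note that $\mathbb E\xi_i^2\ge c/D$. Hence $\|u_i\|_{L^2}\ge c/\sqrt D-C/d$. If $D\le c_2d^2$ for a small constant $c_2$, this gives the claim. Otherwise, for large $d_0$, the right side of (5) is at least $c/d$. Cauchy–Schwarz then gives a mean squared error of at least $c/d^2\ge c'(1/D+1/d^2)$.

Clipping changes $\hat\beta_i$ by at most $|u_i|\mathbb 1\{|u_i|>B/2\}\le2u_i^2/B$. The $L^2$ norm of this change is $O(1/D+1/d^2)$. For large $d_0$, this is negligible against $(1/D+1/d^2)^{1/2}$. $\square$

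**Proof of Corollary 5.5.** (a) Take $x=C\ln(m/\delta)$ in Theorem 5.3(a). Hoeffding's inequality bounds $|\xi_i|$ by $C\sqrt{x/(np)}$ for $i\notin\Lambda$, and $\mathbb P(i\in\Lambda)\le e^{-np/8}$. A union bound over the items finishes the proof.

(b) Since $N_v\to\infty$ in probability, the Berry–Esseen theorem applied given $G$ shows that $Z_v/\sqrt{I_v}\Rightarrow\mathcal N(0,1)$. The remainder satisfies $\sqrt{I_v}\,r_v=O_{\mathbb P}(\sqrt{d_v}/d)$, which tends to zero when $d_v=o(d^2)$.

Conversely, pass to a subsequence on which $D\ge c'd^2$ and, by symmetry, $n\ge m$. Use the parameters of Theorem 5.4(b). By (5), some item $i$ satisfies $\chi_i\mathbb E[d\,u_i]\ge c$. The variables $d\,u_i$ are bounded in $L^2$. Along a further subsequence, $d/\sqrt{I_i}$ converges in probability to a finite constant. If $\sqrt{I_i}\,u_i$ had a standard normal limit, uniform integrability would give $\mathbb E[d\,u_i]\to0$, a contradiction. $\square$
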